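# AN EXACT CRITERION FOR WEAK CONVERGENCE OF BREGMAN ITERATIONS FOR SPLIT COMMON FIXED POINTS AND VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a convex function on a smooth, strictly convex and reflexive Banach space. Suppose that $\nabla h$ is a bijection which, together with its inverse, is uniformly continuous on bounded sets. Weak convergence theorems for methods based on the Bregman distance of $h$ usually assume that $\nabla h$ is weakly sequentially continuous. We replace this assumption by a condition that is necessary and sufficient for weak convergence on all solvable instances. The same condition governs four methods: a Mann-type algorithm for split common fixed points of demimetric mappings and monotone variational inequalities, the CQ algorithm, alternating Bregman projections, and the proximal point algorithm. For powers of a uniformly convex and uniformly smooth norm, the condition is exactly Kalton's property (L). Thus the methods converge weakly in $\ell_p$, $1<p<\infty$, also with the normalized duality mapping. In $L^p[0,1]$, $1<p<\infty$, $p\ne2$, each of them fails to converge weakly on some solvable instance, for every $h$ as above.

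**Key Words and Phrases:** Split common fixed point problem, variational inequality, demimetric mapping, Bregman distance, weak convergence, property (L).

**2020 Mathematics Subject Classification:** 47J25, 47H09, 47J20, 46B20, 90C25.

## 1. Introduction

Throughout, $E$ and $Y$ are real, smooth, strictly convex and reflexive Banach spaces with normalized duality mappings $J_E$ and $J_Y$. For a closed convex set $K\subset E$ and an operator $F:E\to E^*$, the variational inequality problem asks for
$$x^*\in K\quad\text{with}\quad\langle y-x^*,Fx^*\rangle\ge0,\qquad\forall y\in K.$$
We write $VI(K,F)$ for its solution set.

Given a bounded linear operator $A:E\to Y$ and closed convex sets $C\subset E$ and $Q\subset Y$, the split feasibility problem [8] asks for a point of $C\cap A^{-1}Q$. Its basic method is the CQ algorithm [7]. Replacing the sets by fixed point sets gives the split common fixed point problem [9]. For this problem Takahashi [24] introduced the following class. If $\eta<1$, a mapping $U:E\to E$ with $Fix(U)\neq\emptyset$ is *$\eta$-demimetric* when
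$$\langle x-z,J_E(x-Ux)\rangle\ge\tfrac{1-\eta}{2}\|x-Ux\|^2,\qquad\forall x\in E,\ z\in Fix(U).$$
Eslamian, Shehu and Iyiola [10] treated finite families of demimetric mappings and variational inequalities together, using a viscosity method. Their image space is a Banach space, but their domain is a Hilbert space.

With a Banach domain, the usual approach is to replace the squared norm by a Bregman distance [5],
$$D(z,x)=h(z)-h(x)-\langle z-x,\nabla h(x)\rangle .$$
The most common choice is $h=\frac12\|\cdot\|^2$, for which $\nabla h=J_E$. Strong convergence theorems for anchored methods of this kind are given in [25, 18]. For methods without an anchor, a typical result is the following special case of a theorem of Kamimura, Kohsaka and Takahashi.

**Theorem 1.1.** ([15]) *Let $E$ be uniformly convex and uniformly smooth, let $h=\frac12\|\cdot\|^2$, and let $f$ be a proper lower semicontinuous convex function with a minimizer. If $J_E$ is weakly sequentially continuous, then every sequence satisfying*
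$$x_{n+1}=\operatorname*{argmin}_{y\in E}\{f(y)+D(y,x_n)\}\tag{1.1}$$
*converges weakly to a minimizer of $f$.*

Weak continuity of $\nabla h$ is also assumed by Reich [21] for alternating Bregman projections, and by Schöpfer, Schuster and Louis [22] for the CQ algorithm; see [2] for a general framework. Without it, the standard arguments show only that all weak cluster points are solutions. The assumption excludes $L^p[0,1]$ for $p\ne2$ [19], and for the normalized duality mapping it excludes even $\ell_p$. One might expect it to be removable, since the Mann iteration of a nonexpansive mapping does converge weakly in $L^p$ [20]. As far as we know, this question has remained open.

In this paper we answer it for all *admissible* $h$, meaning that $\nabla h$ is a bijection and that $\nabla h$ and its inverse are uniformly continuous on bounded sets.

- Theorem 3.1 gives a condition (W) that is necessary and sufficient for weak convergence, on all solvable instances, of a Mann-type algorithm for the problem of [10] with a Banach domain. It is also necessary and sufficient for each of the CQ algorithm, alternating Bregman projections and (1.1).
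- Theorem 3.2 shows that, for powers of a uniformly convex and uniformly smooth norm, (W) is property (L) of Kalton [14]. In particular, it does not depend on the power.
- Theorem 3.3 shows that no admissible function satisfies (W) on a space containing $\ell_p(\ell_q)$ with $p\ne q$. So in $L^p[0,1]$, $p\neq2$, no admissible change of distance restores weak convergence.

Our divergent orbits use slow rotation through successive planes. This idea comes from the examples of Genel and Lindenstrauss [11], Baillon [1], Güler [12] and Hundal [13]; see [17] for the use of epigraphs and [3] for recent developments. Those examples lie in Hilbert space, and their orbits converge weakly. Bolte and Pauwels [4] found a nonconvergent mirror descent sequence in the plane. Their $h$ has a bounded domain and is not admissible.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The mapping $I-U$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$. The metric projection onto a nonempty closed convex set $Q\subset Y$ is characterized by $P_Qy\in Q$ and
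$$\langle z-P_Qy,J_Y(y-P_Qy)\rangle\le0,\qquad\forall z\in Q.\tag{2.1}$$
Hence $P_Q$ is $(-1)$-demimetric. Since $Q$ is weakly closed, $I-P_Q$ is demiclosed at zero.

**Definition 2.1.** A Fréchet differentiable convex function $h:E\to\mathbb R$ is *admissible* if $\nabla h:E\to E^*$ is a bijection and both $\nabla h$ and $(\nabla h)^{-1}$ are uniformly continuous on bounded sets.

In this case $(\nabla h)^{-1}=\nabla h^*$, where $h^*$ is the conjugate of $h$. If $E$ is uniformly convex and uniformly smooth, then $\frac1r\|\cdot\|^r$ is admissible for $1<r<\infty$; see [26]. From now on $h$ is admissible. Subtracting a continuous affine function does not change $D$, so we assume that $h(0)=0$ and $\nabla h(0)=0$. The following facts are standard.

**Lemma 2.2.**

(a) *$D(z,y)=D(z,x)+D(x,y)+\langle z-x,\nabla h(x)-\nabla h(y)\rangle$. In particular, $D(\cdot,x)-D(\cdot,y)$ is affine.*

(b) *The function $h$ is supercoercive, that is, $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The sets $\{x:D(z,x)\le c\}$ are bounded.*

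(c) *On any ball, $D(z,x)\le\|z-x\|\,\omega(\|z-x\|)$, where $\omega$ is the modulus of continuity of $\nabla h$ on that ball. If $\{x_n\}$ is bounded and $D(z_n,x_n)\to0$, then $z_n-x_n\to0$.*

(d) *On a nonempty closed convex set $K$, the function $D(\cdot,x)$ has a unique minimizer $\Pi_Kx$. It is characterized in $K$ by $\langle z-\Pi_Kx,\nabla h(x)-\nabla h(\Pi_Kx)\rangle\le0$ for all $z\in K$. Moreover,*
$$D(z,\Pi_Kx)+D(\Pi_Kx,x)\le D(z,x),\qquad\forall z\in K.$$

*Proof.* Part (a) is a computation. The gradients of $h$ and $h^*$, and hence the functions themselves, are bounded on bounded sets. By conjugacy both functions are supercoercive. Now (b) follows from $D(z,x)=h(z)+h^*(\nabla h(x))-\langle z,\nabla h(x)\rangle$.

The first part of (c) is the mean value theorem. For the second, apply the Fenchel–Young inequality to $z$ and $\nabla h(x)+t\xi$, where $\xi$ is a unit functional norming $z-x$. This gives $D(z,x)\ge t\|z-x\|-o(t)$ as $t\downarrow0$, uniformly for bounded $x$. Part (d) follows from coercivity, strict convexity, the optimality condition and (a). □

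**Definition 2.3.** The function $h$ satisfies *condition (W)* if
$$a_n\rightharpoonup a,\qquad b_n\rightharpoonup b,\qquad D(z,a_n)-D(z,b_n)\to0\ \text{ for } z\in\{a,b\}\tag{2.2}$$
imply $a=b$. The space $E$ has *property (L)* [14] if
$$\|x+w_n\|-\|x+w_n'\|\to0$$
for every $x\in E$ and all weakly null sequences $\{w_n\}$, $\{w'_n\}$ of unit vectors.

Weak sequential continuity of $\nabla h$ implies (W), because (2.2) then gives $\langle a-b,\nabla h(a)-\nabla h(b)\rangle=0$.

A sequence $\{x_n\}$ is *$D$-Fejér* with respect to $\Omega$ if $D(z,x_n)$ is nonincreasing in $n$ for each $z\in\Omega$.

**Lemma 2.4.** *Assume (W). If $\{x_n\}$ is $D$-Fejér with respect to $\Omega\ne\emptyset$ and all its weak cluster points lie in $\Omega$, then it converges weakly.*

*Proof.* The sequence is bounded by Lemma 2.2(b). Any two weakly convergent subsequences satisfy (2.2), so their limits agree. □

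**Example 2.5.** Let $E=L^p[0,1]$ with $1<p<\infty$, $p\ne2$, and let $h=\frac1r\|\cdot\|^r$. Following [19], let $\phi$ be the $1$-periodic function equal to $2^{1/(p-1)}$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$. Then $\int_0^1|\phi|^{p-2}\phi=0$, while $a=\int_0^1\phi\ne0$. Put $a_n(t)=\phi(nt)$ and $b_n=-a_n$. These sequences converge weakly to $a$ and $-a$, and $D(z,a_n)=D(z,b_n)$ for every constant function $z$. So (W) fails.

To analyze (W) we adapt the types of Krivine and Maurey [16]. Let $\mathcal U$ be an ultrafilter on a countable set. Let $\{w_i\}$ be a bounded family which tends weakly to $0$ along $\mathcal U$ and satisfies $\lim_{\mathcal U}\|w_i\|>0$. We call
$$H(x,s)=\lim_{\mathcal U}h(x+sw_i),\qquad(x,s)\in E\times\mathbb R,$$
a *type*. By uniform continuity of $\nabla h$, a type is continuously differentiable and may be differentiated under the limit. Its tangent affine function $P$ at $(x,s)$ satisfies
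$$H(z,t)-P(z,t)=\lim_{\mathcal U}D(z+tw_i,\,x+sw_i).\tag{2.3}$$
Since $\lim_{\mathcal U}\|z+tw_i\|\ge\|z\|$, this limit defines an equivalent norm on $E\times\mathbb R$. So $H$ is strictly convex and supercoercive by Lemma 2.2. Also, $H(x,0)=h(x)$ and $\partial_sH(x,0)=0$.

For $\gamma>0$ put
$$H_\gamma(x)=\min_s\{H(x,s)-\gamma s\}.$$
The minimizer is unique and positive. Hence $H_\gamma(x)<h(x)$. As a function of $\gamma$, the value $H_\gamma(x)$ is continuous and strictly decreasing, and it tends to $h(x)$ as $\gamma\downarrow0$. For $s>0$,
$$H(x,s)=\max_{\gamma>0}\{\gamma s+H_\gamma(x)\},\quad\text{with the maximum at }\gamma=\partial_sH(x,s).\tag{2.4}$$

**Lemma 2.6.** *Assume (W). Let $H,G$ be types and $\gamma,\sigma>0$. If $H_\gamma(0)\ge G_\sigma(0)$, then $H_\gamma\ge G_\sigma$ on $E$.*

*Proof.* Decreasing $\sigma$, we may assume that $H_\gamma(0)=G_\sigma(0)$. We prove that $H_\gamma=G_\sigma$ on an arbitrary line $\ell$ through $0$. For $y\in\ell$ define
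$$\Lambda(y)=\min_{t>0}\frac{G(y,t)-H_\gamma(y)}{t}.$$
The minimum is attained because $H_\gamma(y)<G(y,0)$ and $G$ is supercoercive. The minimizer is unique by strict convexity. Note that $\Lambda(y)=\sigma$ if and only if $G_\sigma(y)=H_\gamma(y)$. So it suffices to show that $\Lambda$ is constant.

The minimizers defining $H_\gamma(y)$ and $\Lambda(y)$ stay, locally in $y$, in compact subsets of $(0,\infty)$. By the envelope theorem, both functions are differentiable on $\ell$, and their derivatives are computed with the minimizer held fixed.

Fix $y\in\ell$, let $s>0$ be the minimizer for $H_\gamma(y)$, and let $P$ be tangent to $H$ at $(y,s)$. The affine function $l=P(\cdot,0)|_\ell$ is tangent to $H_\gamma|_\ell$ at $y$. By strict convexity and supercoercivity, $h-l$ has a positive minimum on $\ell$. Since $G(z,t)\ge h(z)$ and $G$ is supercoercive, the quotient
$$\frac{G(z,t)-l(z)}{t}$$
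attains its minimum over $\ell\times(0,\infty)$, say at $(z,t)$. The optimality conditions show that the tangent function of $G$ at $(z,t)$ equals $l$ on $\ell\times\{0\}$.

Let $\{w_i\}$ and $\{w'_j\}$ generate $H$ and $G$. By (2.3), along the respective ultrafilters,
$$\lim D(x,y+sw_i)=h(x)-l(x)=\lim D(x,z+tw'_j),\qquad x\in\{y,z\}.$$
The weak topology is metrizable on bounded subsets of a separable reflexive space. We can therefore extract weakly null sequences from the two families along which these limits hold. Condition (W) gives $z=y$.

Thus $t$ is the minimizer for $\Lambda(y)$, and $G(\cdot,t)$ and $H_\gamma$ have the same derivative along $\ell$ at $y$. Hence $\Lambda'(y)=0$. □

**Lemma 2.7.** *Assume (W), and let $\mathcal U$ be an ultrafilter on $\mathbb N$. Let $H$ and $G^k$, $k\in\mathbb N$, be types generated by families with a common bound. If $\lim_{k,\mathcal U}G^k(0,s)=H(0,s)$ for all $s>0$, then*
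$$\lim_{k,\mathcal U}\ \sup_{\|x\|\le R}|G^k(x,s)-H(x,s)|=0,\qquad\forall R,s>0.$$

*Proof.* The convex functions $G^k(0,\cdot)$ are equi-Lipschitz on bounded intervals, so they converge locally uniformly on $[0,\infty)$. Given $\gamma>0$, choose $s_0>0$ with $H(0,s_0)>\gamma s_0$. For $\mathcal U$-almost all $k$, the minimizer for $G^k_\gamma(0)$ lies in $[0,s_0]$. Therefore $\lim_{k,\mathcal U}G^k_\gamma(0)=H_\gamma(0)$.

Fix $R,s,\varepsilon>0$. Let $\Gamma$ bound $\partial_sH(x,s)$ and all $\partial_sG^k(x,s)$ for $\|x\|\le R$. Every interval of length $2\varepsilon$ contains two consecutive multiples of $\varepsilon$. Convergence at the finitely many multiples in $(0,\Gamma]$ and strict monotonicity in $\gamma$ show that, for $\mathcal U$-almost all $k$,
$$G^k_{\gamma-2\varepsilon}(0)\ge H_\gamma(0),\qquad H_{\gamma-2\varepsilon}(0)\ge G^k_\gamma(0),\qquad\forall\gamma\in(2\varepsilon,\Gamma].$$
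Take such a $k$, let $\|x\|\le R$, and put $\gamma=\partial_sH(x,s)$. If $\gamma>2\varepsilon$, then Lemma 2.6 and (2.4) give
$$H(x,s)=\gamma s+H_\gamma(x)\le\gamma s+G^k_{\gamma-2\varepsilon}(x)\le G^k(x,s)+2\varepsilon s.$$
If $\gamma\le2\varepsilon$, then $H(x,s)\le h(x)+2\varepsilon s\le G^k(x,s)+2\varepsilon s$. Exchanging $H$ and $G^k$ finishes the proof. □

## 3. Algorithm and convergence analysis

Let $C\subset E$ be closed and convex, and let $A:E\to Y$ be bounded and linear. For $i=1,\dots,m$ assume the following.

- $T^{(i)}:E\to E$ is $\mu^{(i)}$-demimetric and $S^{(i)}:Y\to Y$ is $\kappa^{(i)}$-demimetric. Both $I-T^{(i)}$ and $I-S^{(i)}$ are demiclosed at zero.
- $C^{(i)}\subset E$ is closed and convex, and $F^{(i)}:E\to E^*$ is monotone and $L^{(i)}$-Lipschitz on $E$. The number $\lambda^{(i)}>0$ satisfies $\lambda^{(i)}L^{(i)}<1$.

The solution set is
$$\Omega=\Big\{x\in C\cap\bigcap_{i=1}^m\big(VI(C^{(i)},F^{(i)})\cap Fix(T^{(i)})\big):\ Ax\in\bigcap_{i=1}^mFix(S^{(i)})\Big\}.$$
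Fix $\theta>0$. Starting from $x_1\in C$, define
$$\begin{cases}
u_n^{(i)}=\operatorname*{argmin}\limits_{y\in C^{(i)}}\big\{\lambda^{(i)}\langle y,F^{(i)}x_n\rangle+\frac12\|y-x_n\|^2\big\},\\[4pt]
v_n^{(i)}=J_E(x_n-u_n^{(i)})-\lambda^{(i)}(F^{(i)}x_n-F^{(i)}u_n^{(i)}),\\[4pt]
d_n=\sum_{i=1}^m\big[J_E(x_n-T^{(i)}x_n)+A^*J_Y(Ax_n-S^{(i)}Ax_n)+v_n^{(i)}\big],\\[4pt]
z_n(t)=\nabla h^*(\nabla h(x_n)-td_n),\\[4pt]
x_{n+1}=\Pi_Cz_n(\theta_n).
\end{cases}\tag{3.1}$$
Here $\theta_n$ is the largest $t\in\{\theta,\theta/2,\theta/4,\dots\}$ such that $D(x_n,z_n(t))\le t\rho_n/2$, where
$$\rho_n=\sum_{i=1}^m\Big[\tfrac{1-\mu^{(i)}}2\|x_n-T^{(i)}x_n\|^2+\tfrac{1-\kappa^{(i)}}2\|Ax_n-S^{(i)}Ax_n\|^2+(1-\lambda^{(i)}L^{(i)})\|x_n-u_n^{(i)}\|^2\Big].$$
The vectors $v_n^{(i)}$ are the Banach space form of the directions of Solodov and Tseng [23]. For $m=1$, $T^{(1)}=I$, $C^{(1)}=E$, $F^{(1)}=0$, $S^{(1)}=P_Q$ and $\kappa^{(1)}=-1$, we obtain the CQ algorithm
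$$x_{n+1}=\Pi_C\nabla h^*\big(\nabla h(x_n)-\theta_nA^*J_Y(Ax_n-P_QAx_n)\big).\tag{3.2}$$

**Theorem 3.1.** *Let $h$ be admissible on a smooth, strictly convex and reflexive space $E$, and let $\theta>0$. The following are equivalent.*

(i) *$h$ satisfies (W).*

(ii) *For all $Y$, $A$ and data as above with $\Omega\ne\emptyset$, every sequence (3.1) converges weakly to a point of $\Omega$.*

(iii) *There are a space $Y$ and an injective bounded linear $A:E\to Y$ such that, for all closed convex $C,Q$ with $C\cap A^{-1}Q\ne\emptyset$, every sequence (3.2) converges weakly.*

(iv) *For all closed convex $B,C\subset E$ with $B\cap C\ne\emptyset$, every sequence $x_{n+1}=\Pi_C\Pi_Bx_n$ converges weakly.*

(v) *For every proper lower semicontinuous convex $f$ with a minimizer, every sequence (1.1) converges weakly.*

*If (W) fails, the counterexample to (v) can be chosen with $f$ finite and Lipschitz on $E$.*

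*Proof.* **Step 1.** We first show, without (W), that each method generates a $D$-Fejér sequence with respect to its solution set, and that all weak cluster points are solutions. This step uses standard arguments.

Consider (3.1) and let $x^*\in\Omega$. Dropping the index $i$, we write the optimality condition for $u_n$ as
$$\langle y-u_n,J_E(x_n-u_n)-\lambda Fx_n\rangle\le0,\qquad\forall y\in C^{(i)}.\tag{3.3}$$
By monotonicity, $\langle u_n-x^*,Fu_n\rangle\ge0$, so (3.3) gives $\langle u_n-x^*,v_n\rangle\ge0$. Also,
$$\langle x_n-u_n,v_n\rangle\ge(1-\lambda L)\|x_n-u_n\|^2,\qquad\|v_n\|\le2\|x_n-u_n\|.$$
Combining these estimates with the demimetric inequalities, we get, for a constant $M$,
$$\langle x_n-x^*,d_n\rangle\ge\rho_n,\qquad\|d_n\|^2\le M\rho_n.\tag{3.4}$$
Furthermore,
$$D(x_n,z_n(t))\le D(x_n,z_n(t))+D(z_n(t),x_n)\le t\|d_n\|\,\|x_n-z_n(t)\|.\tag{3.5}$$
The right side is $o(t)$, and it vanishes if $\rho_n=0$. So $\theta_n$ is well defined. Lemma 2.2 now yields
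$$D(x^*,x_{n+1})\le D(x^*,x_n)+D(x_n,z_n(\theta_n))-\theta_n\rho_n\le D(x^*,x_n)-\tfrac12\theta_n\rho_n.$$

Hence $\{x_n\}$ is bounded and $\sum\theta_n\rho_n<\infty$. By (3.4), $\{d_n\}$ is bounded, so $\|x_n-z_n(t)\|\to0$ as $t\to0$, uniformly in $n$. For each $\varepsilon>0$, (3.5) then bounds $\theta_n$ away from zero on the indices with $\rho_n\ge\varepsilon$. Therefore $\rho_n\to0$.

Let $\hat x$ be a weak cluster point. It lies in $C$ and in each $C^{(i)}$, and demiclosedness gives the fixed point conditions. For $y\in C^{(i)}$, monotonicity and (3.3) give
$$\langle y-u_n,Fy\rangle\ge\langle y-u_n,Fu_n\rangle\ge-o(1).$$
Thus $\langle y-\hat x,Fy\rangle\ge0$. By Minty's lemma, $\hat x\in\Omega$.

For the method in (iv) and $x^*\in B\cap C$, Lemma 2.2(d) gives
$$D(x^*,x_{n+1})\le D(x^*,x_n)-D(\Pi_Bx_n,x_n).$$
Hence $x_n-\Pi_Bx_n\to0$, and the claim follows. For (1.1) we have $\nabla h(x_n)-\nabla h(x_{n+1})\in\partial f(x_{n+1})$. Thus, for every minimizer $x^*$,
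$$D(x^*,x_{n+1})\le D(x^*,x_n)-\big(f(x_{n+1})-\min f\big).$$
The claim follows by weak lower semicontinuity.

By Lemma 2.4, (i) implies (ii), (iv) and (v). Taking $Y=E$ and $A=I$ shows that (ii) implies (iii). In the remaining steps we assume that (W) fails. We fix one of the methods in (iii), (iv) and (v), with an arbitrary injective $A$ in the first case, and construct a divergent orbit.

**Step 2. Consequences of the failure of (W).** Take sequences satisfying (2.2) with $a\ne b$. After passing to subsequences, $D(z,a_n)$ and $D(z,b_n)$ have a common limit $\beta_z$ for $z\in\{a,b\}$. We have $\liminf\|a_n-a\|>0$, since otherwise $\beta_a=0$ and $b_n\to a$. Likewise, $\liminf\|b_n-b\|>0$. In particular, $E$ is infinite dimensional.

Let $\ell$ be the line through $a$ and $b$. Choose $\chi\in E^*$ with $\langle b-a,\chi\rangle=1$, and put
$$\pi(x)=\langle x-a,\chi\rangle,\qquad O_\delta=\{x:|D(z,x)-\beta_z|<\delta\ \text{ for } z=a,b\}.$$

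*Claim A. There is $\delta\in(0,1)$ such that $|\pi(x)-\pi(y)|\le\frac13$ whenever $x,y\in O_\delta$ and $x$ is within distance $\delta$ of $\ell+\mathbb R_+(y-a)$.*

The set $O_1$ is bounded, and $D(a,\cdot)$ and $D(b,\cdot)$ are uniformly continuous on bounded sets. So it suffices to show that $\|x-y\|\to0$ uniformly as $\delta\to0$ when $x\in\ell+\mathbb R_+(y-a)$. Exchanging $x$ and $y$ if necessary, write
$$x=(1-\alpha-t)a+\alpha b+ty,\qquad0\le t\le1.$$
Here $\alpha$ is bounded because $x$ and $y$ are. The affine function $\psi=D(\cdot,y)-D(\cdot,x)$ satisfies $|\psi(a)|,|\psi(b)|<2\delta$ and $\psi(y)\le0$. Hence
$$D(x,y)=\psi(x)\le2\delta(1+2|\alpha|),$$
and Lemma 2.2(c) proves the claim. We fix this $\delta$.

*Claim B. For $z\in\{a,b\}$ and every finite set $\Phi\subset E^*$, there is $w\ne0$ annihilated by $\Phi$ such that $z+w\in O_{\delta/2}$.*

Let $P$ be a bounded finite rank projection whose kernel is the common kernel of $\Phi$. Then $P(a_n-a)\to0$. So for $z=a$ we can take $w=(I-P)(a_n-a)$ with $n$ large. The case $z=b$ is the same.

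*Claim C. Let $Z=\ell+K$, where $K$ is a convex cone containing $0$. If $D(z,x')\le D(z,x)$ for all $z\in Z$, then*
$$0\le D(y,x)-D(y,x')\le\inf_{z\in Z}D(z,x),\qquad\forall y\in\ell.$$

Indeed, for $z\in Z$ the ray from $y$ through $z$ lies in $Z$. The affine function $\psi=D(\cdot,x)-D(\cdot,x')$ is nonnegative on this ray, so $\psi(y)\le\psi(z)\le D(z,x)$.

**Step 3. Finite-dimensional models.** Fix $e\notin\operatorname{span}\{a,b\}$. A *model* consists of a finite-dimensional subspace $V$ with $e\notin V$, a closed convex set $C$ with $\ell\subset C\subset V$, and a Lipschitz convex function $g:V\to[0,\infty)$ vanishing on $\ell$. It determines the data
$$B=\{c+te:c\in C,\ t\ge g(c)^2\},\qquad Q=A(B),\qquad f=\begin{cases}g^2&\text{on }C,\\+\infty&\text{elsewhere}.\end{cases}$$
The sets $B$ and $Q$ are closed and convex. For each of the three methods, the solution set is
$$Z=\{c\in C:g(c)=0\},$$
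which we call the *target*. Orbits starting in $C$ stay in $C$. By Step 1 and finite dimensionality, their distance to $Z$ tends to zero.

A step from $x\in C$ begins by minimizing a convex function $\Psi(c,t)$ over $\{(c,t):c\in C,\ t\ge g(c)^2\}$. For the methods in (iii), (iv) and (v), respectively, this function is
$$\tfrac12\|A(c+te-x)\|^2,\qquad D(c+te,x),\qquad t+D(c,x).$$
The minimizer $(c,t)$ is unique. In case (v) the next iterate is $c$. In the other cases it is obtained by applying $\Pi_C$ to a point determined by $x$, $c$ and $t$.

If $x\notin Z$, then $t>0$. Otherwise $g(c)=0$, so $c\ne x$ and $\Psi(c,0)>0=\Psi(x,0)$. For $c_\tau=c+\tau(x-c)$ we would have $g(c_\tau)^2=O(\tau^2)$. Convexity and local Lipschitz continuity would then give
$$\Psi(c_\tau,g(c_\tau)^2)\le(1-\tau)\Psi(c,0)+O(\tau^2)<\Psi(c,0)$$
for small $\tau>0$, a contradiction.

Consider a finite orbit in which every step has $t>0$. The following two operations change the model but preserve this orbit and all the minimizers used in computing it.

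*Shrinking.* Let $Z'$ be closed and convex with $\ell\subset Z'\subset Z$. Replace $g$ by $\max\{g,\gamma\operatorname{dist}(\cdot,Z')\}$. The target becomes $Z'$. The feasible set for $\Psi$ decreases, but for small $\gamma>0$ it still contains the finitely many recorded pairs $(c,t)$. These pairs therefore remain the minimizers.

*Enlarging.* Let $w\notin V+\mathbb Re$. Replace $V$ by $V+\mathbb Rw$ and $C$ by $C+\mathbb R_+w$, and extend $g$ by $g(y+sw)=g(y)$. The target becomes $Z+\mathbb R_+w$. Each minimization performed so far has a Gâteaux differentiable convex objective, and its feasible set is enlarged by adding the ray in direction $w$. Its minimizer is unchanged if the derivative of the objective at that minimizer vanishes in direction $w$. So the orbit is preserved whenever $w$ is annihilated by a certain finite set $\Phi\subset E^*$.

We also include in $\Phi$ the functional $\chi$ and finitely many functionals separating the points of $V+\mathbb Re$. Then every vector supplied by Claim B can be used for enlarging.

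**Step 4. Construction of the orbit.** Put $o_j=a$ for odd $j$ and $o_j=b$ for even $j$. By Claim B, choose $w_1\notin\operatorname{span}\{a,b,e\}$ with $\langle w_1,\chi\rangle=0$ and $x_1:=a+w_1\in O_{\delta/2}$. Start with the model
$$V=\operatorname{span}\{a,b,w_1\},\qquad C=\ell+\mathbb R_+w_1,\qquad g=0.$$
All targets contain $\ell$, so $D(a,x_n)$ and $D(b,x_n)$ will be nonincreasing. Thus $\|x_n\|\le R$ for a number $R$ independent of later choices.

Let $\omega$ be the modulus of continuity of $\nabla h$ on the ball of radius $R+1$. Choose $\eta_j\in(0,\delta)$ with $\eta_j\omega(\eta_j)\le2^{-j-2}\delta$. Every target below has the form required in Claim C. That claim and Lemma 2.2(c) give the following estimate.

$(*)$ *If the current iterate is within distance $\eta\le1$ of the target, then any number of further steps in the same model decrease each of $D(a,\cdot)$ and $D(b,\cdot)$ by at most $\eta\,\omega(\eta)$ in total.*

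We proceed in phases. At the end of phase $j$ we require that:

- the target is $\ell+\mathbb R_+w_j$, where $o_j+w_j\in O_{\delta/2}$ and $\langle w_j,\chi\rangle=0$;
- the current iterate is within distance $\eta_j$ of the target.

The initial choices complete phase 1. To begin phase $j+1$, choose $w_{j+1}$ by Claim B with $z=o_{j+1}$ and the set $\Phi$ of Step 3, and enlarge the model. For an integer $N\ge1$ define
$$Z_i=\ell+\mathbb R_+\Big(\big(1-\tfrac iN\big)w_j+\tfrac iNw_{j+1}\Big)+\mathbb R_+w_{j+1},\qquad i=0,\dots,N.$$
These closed convex sets decrease from the current target $Z_0$ to $Z_N=\ell+\mathbb R_+w_{j+1}$.

The vectors $b-a$, $w_j$, $w_{j+1}$ are linearly independent. Hence, for points of $Z_i$ of norm at most $R+1$, the coefficient of the middle generator is bounded independently of $i$ and $N$. Replacing that generator by the next one shows that each such point is within distance $K/N$ of $Z_{i+1}$, with $K$ independent of $i$ and $N$. Choose $N\ge K+1$ so large that
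$$\frac1N\le\eta_{j+1},\qquad(K+1)\,\omega\Big(\frac{K+1}N\Big)\le2^{-j-2}\delta.$$

Run the method until the iterate is within distance $1/N$ of $Z_0$. Then, for $i=1,\dots,N$, shrink the target to $Z_i$ and run the method until the iterate is within distance $1/N$ of $Z_i$. Each stage takes finitely many steps, possibly none. Steps are taken only from points outside the current target, so Step 3 applies throughout. By $(*)$, this phase decreases $D(a,\cdot)$ and $D(b,\cdot)$ by at most
$$\eta_j\omega(\eta_j)+N\cdot\frac{K+1}N\,\omega\Big(\frac{K+1}N\Big)\le2^{-j-1}\delta.$$

The total decrease over all phases is at most $\delta/2$. Therefore every iterate belongs to $O_\delta$. Apply Claim A at the end of phase $j$, with $y=o_j+w_j$. Since $\pi(y)=0$ for odd $j$ and $\pi(y)=1$ for even $j$, we obtain
$$\pi(x_n)\le\tfrac13\ \text{ after odd phases},\qquad\pi(x_n)\ge\tfrac23\ \text{ after even phases}.\tag{3.6}$$
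So the orbit is infinite and is not weakly convergent.

**Step 5. A single instance generating the orbit.** Let $(c_n,t_n)$ be the minimizer recorded at step $n$, and put $y_n=c_n+t_ne$. Any finite set of steps is valid in one common model.

For the methods in (iii) and (iv), put
$$C_\infty=\overline{\operatorname{conv}}\,(\ell\cup\{x_n\}),\qquad B_\infty=\overline{\operatorname{conv}}\,(\ell\cup\{y_n\}),\qquad Q_\infty=\overline{\operatorname{conv}}\,(A\ell\cup\{Ay_n\}).$$
Each recorded projection satisfies its characterizing inequality, from (2.1) or Lemma 2.2(d), at every generating point of the corresponding set. To see this, use a model in which both steps concerned are valid. The inequality extends to the closed convex hull. Hence $\{x_n\}$ is an orbit for $(C_\infty,Q_\infty)$ or $(B_\infty,C_\infty)$, respectively, and the solution set contains $\ell$.

For the method in (v), put $\xi_n=\nabla h(x_n)-\nabla h(x_{n+1})$ and
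$$\varphi_n(y)=t_n+\langle y-x_{n+1},\xi_n\rangle,\qquad f_\infty=\max\{0,\sup_n\varphi_n\}.$$
In every model from step $n$ onwards, $\varphi_n\le g^2$ on $C$ and $t_n=g(x_{n+1})^2$. Thus $\varphi_n\le0$ on $\ell$, and $\varphi_n(x_{k+1})\le t_k$ for all $n,k$. It follows that $f_\infty$ attains its minimum $0$ on $\ell$, that $f_\infty(x_{n+1})=t_n$, and that $\xi_n\in\partial f_\infty(x_{n+1})$. So $\{x_n\}$ satisfies (1.1) for $f_\infty$. Since $\{\xi_n\}$ is bounded, $f_\infty$ is finite and Lipschitz.

Therefore (iii), (iv) and (v) all fail. □

For the distances generated by duality mappings, the criterion can be stated in terms of the norm alone.

**Theorem 3.2.** *Let $E$ be uniformly convex and uniformly smooth, let $1<r<\infty$, and let $h=\frac1r\|\cdot\|^r$. Then statements (i)–(v) of Theorem 3.1 hold if and only if $E$ has property (L).*

*Proof.* Assume (W). Let $\{w_n\}$ and $\{w'_n\}$ be weakly null sequences of unit vectors, with types $H$ and $G$ along a free ultrafilter on $\mathbb N$. Since $H(0,s)=G(0,s)=|s|^r/r$, Lemma 2.6 gives $H_\gamma=G_\gamma$ for all $\gamma>0$. By (2.4), $H(x,1)=G(x,1)$ for all $x$. The ultrafilter was arbitrary, so $\|x+w_n\|-\|x+w'_n\|\to0$.

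Conversely, assume (L), and suppose that (2.2) holds with $a\ne b$. As in Step 2 above, we may assume that $\|a_n-a\|\to s>0$ and $\|b_n-b\|\to t>0$. By (L), the normalizations of $a_n-a$ and $b_n-b$ generate the same type $H$ along a fixed free ultrafilter.

Let $P_1$ and $P_2$ be tangent to $H$ at $(a,s)$ and $(b,t)$. By (2.2) and (2.3), the affine function $P_1-P_2$ vanishes at $(a,0)$ and $(b,0)$. Let $\sigma$ be its slope in the second variable. Strict convexity of $H$ gives
$$\sigma s=(P_1-P_2)(a,s)>0,\qquad\sigma t=(P_1-P_2)(b,t)<0,$$
which is impossible. □

The next obstruction depends only on the isomorphism class of $E$. It is in the spirit of the renorming obstructions for Kalton's related property (M) [14], but $h$ need not be a function of any norm.

**Theorem 3.3.** *Suppose that $E$ contains a subspace isomorphic to $\ell_p(\ell_q)$, where $1<p,q<\infty$ and $p\ne q$. Then statements (i)–(v) of Theorem 3.1 fail for every admissible $h$ on $E$.*

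*Proof.* Suppose that $h$ satisfies (W). Let $e_{k,n}\in E$ correspond to the $n$-th unit vector in the $k$-th copy of $\ell_q$. Taking all limits along a fixed free ultrafilter on $\mathbb N$, define
$$G^{j,k}(x,s)=\lim_{n_1}\cdots\lim_{n_j}h\Big(x+s\sum_{i=1}^je_{k,n_i}\Big),$$
$$H^j(x,s)=\lim_{k_1}\lim_{n_1}\cdots\lim_{k_j}\lim_{n_j}h\Big(x+s\sum_{i=1}^je_{k_i,n_i}\Big).$$
Iterated limits are limits along product ultrafilters, and $e_{k,n}\rightharpoonup0$ as $n\to\infty$. So these functions are types. We claim that
$$\lim_kG^{j,k}(0,s)=H^j(0,s),\qquad\forall j\ge1,\ s>0.\tag{3.7}$$
For $j=1$ this is the definition. If it holds for $j$, then Lemma 2.7 gives
$$\lim_kG^{j+1,k}(0,s)=\lim_k\lim_nG^{j,k}(se_{k,n},s)=\lim_k\lim_nH^j(se_{k,n},s)=H^{j+1}(0,s).$$
This proves (3.7).

Along the product ultrafilters, the indices $n_1,\dots,n_j$ are distinct, and so are $k_1,\dots,k_j$. Hence the arguments of $h$ on the left of (3.7) have norm comparable to $sj^{1/q}$, and those on the right have norm comparable to $sj^{1/p}$. The constants are independent of $j$, $k$ and $s$.

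Take $s=j^{-(1/p+1/q)/2}$ and let $j\to\infty$. One side of (3.7) tends to $h(0)=0$, while the other tends to infinity by Lemma 2.2(b). This is a contradiction. □

## 4. Examples

Condition (W) always holds in finite dimensions, so a fixed discretization cannot exhibit the divergence. We therefore give analytic examples. Throughout this section $1<p<\infty$.

**Example 4.1.** In $\ell_p$, every weakly null sequence satisfies
$$\|x+w_n\|^p-\|x\|^p-\|w_n\|^p\to0.$$
The same holds in the Bergman space $A^p$ of the disc, by the Brezis–Lieb lemma [6], since weak convergence there implies pointwise convergence. These spaces and their closed subspaces have property (L). So all four methods converge weakly on solvable instances for every $h=\frac1r\|\cdot\|^r$, $1<r<\infty$.

For $r=2$ and $p\ne2$, this is not covered by Theorem 1.1, because in $\ell_p$
$$J(e_1+e_n)\rightharpoonup2^{(2-p)/p}Je_1\ne Je_1.$$

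**Example 4.2.** Let $E=L^p[0,1]$ with $p\ne2$. Rademacher functions on disjoint intervals span a copy of $\ell_p(\ell_2)$, so Theorem 3.3 applies. Take $Y=L^2[0,1]$ and the Volterra operator used in the experiments of [10],
$$(Ax)(t)=\int_0^tx(s)\,ds.$$
This operator is injective. Hence, for every admissible $h$, there are closed convex sets $C,Q$ with $C\cap A^{-1}Q\ne\emptyset$ for which (3.2) has a bounded orbit that is not weakly convergent.

The line search is not the cause. If $1<p<2$ and $h=\frac12\|\cdot\|^2$, then $\nabla h^*$ is Lipschitz with constant $1/(p-1)$. In (3.2) we have $\|d_n\|^2\le\|A\|^2\rho_n$. By (3.5), the step size is therefore the constant $\theta$ whenever $\theta\le(p-1)/(2\|A\|^2)$.

Theorem 3.3 also applies to $W^{1,p}(0,1)$ and to the Schatten class $S_p$ for $p\ne2$, since both contain $\ell_p(\ell_2)$.

**Example 4.3.** Equip $\ell_2\times\ell_2$ with the norm $(\|x\|^p+\|y\|^p)^{1/p}$, where $p\ne2$. This norm is uniformly convex and uniformly smooth, and it is arbitrarily close to the Hilbert norm when $p$ is close to $2$. For $n\ge2$,
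$$\|(e_1,0)+(e_n,0)\|=2^{1/2},\qquad\|(e_1,0)+(0,e_n)\|=2^{1/p}.$$
So (L) fails. Thus, for $h=\frac12\|\cdot\|^2$, an arbitrarily small change of a Hilbert norm can destroy the weak convergence guarantee for all four methods.

**Remark 4.4.**

(1) By Lemma 2.4 and Theorem 3.2, property (L) suffices for any other scheme in the setting of that theorem whose orbits are $D$-Fejér and have only solutions as weak cluster points.

(2) Averaging does not repair the proximal point algorithm when (W) fails. By Step 3, a proximal step from outside the target never lands in it. So each phase after the first can be prolonged at will, and $(*)$ still applies. With sufficiently long phases, Claim A shows that the Cesàro means satisfy $\pi\le\frac25$ infinitely often and $\pi\ge\frac35$ infinitely often.

(3) Our results concern admissible $h$. They do not cover entropy-type functions with restricted domains.
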